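# Frequency Domain Predictive Modelling: A Short Proof of the Generalisation Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhowmik, Ghosh and Koyejo proposed learning a linear model from aggregated time series by least squares at randomly sampled frequencies. Their main theorem says that frequency domain estimation achieves nearly optimal generalisation error. We give a short proof that uses only Plancherel's identity and Hoeffding's inequality. The proof works on an observation window of any length and needs no spectral densities, decay assumptions or long-window limit. It also removes the additive error term. We extend the argument to aliased data, and give two examples that delimit the probability bounds attainable in this setting.

## 1 Introduction

Economic and environmental variables are often reported as averages, each over its own period. Features and targets then share no common time points, and ordinary regression does not apply. Bhowmik, Ghosh and Koyejo [1] observed that the Fourier transforms of such series can still be compared, and proposed regressing on these transforms at a random set of frequencies. Their main result [1, Theorem 1] states that, for a suitable window, bandwidth and number of frequencies, the minimiser of the frequency domain loss predicts almost as well as the best linear model.

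The framework of [1] connects the two domains through the power spectral density. This is a limit over infinitely long windows, whereas the estimator uses a finite one. We show that the limit is unnecessary: on *every* finite window, the frequency domain loss integrates exactly to a constant multiple of the generalisation error. What remains is to estimate the integral of one bounded matrix function by sampling.

### 1.1 Contributions

1. We prove [1, Theorem 1] under weaker assumptions and with a purely multiplicative error bound. Sections 4.1 and 4.2 contain the whole proof. It allows collinear features, noiseless targets and unbounded parameters.
2. We obtain the stated probability $1-e^{-O(D^2\xi_2^2)}$ for any prescribed window. For a suitably chosen window we obtain probability one, so the theorem holds whatever constant is meant in the exponent.
3. As a by-product, we give a guarantee for aliased data that has no aliasing term. This is a variant of [1, Theorem 2], and Section 4.3 lists the differences.

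### 1.2 Related Work

The estimator and the theorem are due to [1], and we know of no later proof. The original proofs appear in a supplement that we were unable to consult. Our comparison therefore rests on the main text of [1], which builds on the Wiener–Khinchin theorem and assumes Schwartz autocovariances.

Regression in the frequency domain goes back to Hannan [2] and Engle [3]. The discrete counterpart of our starting point is classical in that literature: the discrete Fourier transform is unitary and so leaves least squares unchanged. Sims [4] and Geweke [5] studied the effect of sampling and aggregation on continuous-time regression.

Our reduction is borrowed from randomised least squares, where preserving norms on the span of the features and the target is known to preserve near-optimality [6, 7]. The closest argument is that of Cohen, Davenport and Leviatan [8], who compare a sampled Gram matrix in an orthonormal basis with the identity. These tools and the concentration step are standard. Our contribution is to apply them directly on the finite window, which removes the spectral analysis from the problem.

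## 2 Preliminaries

Processes are real and jointly measurable. For a window length $T_0>0$, a capital letter denotes the **finite Fourier transform**

$$Z(\omega)=\int_{-T_0}^{T_0}z(t)e^{-\iota\omega t}\,dt ,$$

taken coordinatewise. We write $Z^*$ for the conjugate transpose, and $|A|_\infty$ for the largest absolute entry of a matrix $A$. We use three textbook facts, the last only for aliased data.

1. **(Plancherel.)** If $z$ is square integrable on $[-T_0,T_0]$, then
$$\int_{\mathbb R}Z(\omega)Z(\omega)^*\,d\omega=2\pi\int_{-T_0}^{T_0}z(t)z(t)^\top dt .$$
2. **(Hoeffding [9].)** The average of $n$ i.i.d. variables in $[-b,b]$ differs from its mean by more than $s$ with probability at most $2e^{-ns^2/(2b^2)}$.
3. **(Bernstein [10, Section 2.8].)** For i.i.d. variables with $Ee^{|\zeta|/b}\le2$, the same probability is at most $2e^{-c_0n\min(s^2/b^2,\,s/b)}$, where $c_0>0$ is an absolute constant.

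## 3 Problem Setup

Collect the features $x(t)\in\mathbb R^d$ and the target $y(t)\in\mathbb R$ in a column vector $w(t)=(x(t),y(t))$. We assume:

**(A1)** The matrix $\Sigma=E[w(t)w(t)^\top]$ is finite and independent of $t$.

**(A2)** The process $w$ is continuous in mean square.

Both hold in the setting of [1]. The first says that the loss below is finite and independent of $t$. The second follows from continuity of the autocovariances. Constants may depend on the law of $w$.

**Loss Function and Parameter Estimation.** The generalisation error of $\beta\in\mathbb R^d$ is

$$\mathcal L(\beta)=E|x(t)^\top\beta-y(t)|^2,$$

and $\beta^*$ denotes a minimiser. Draw $\Omega=(\omega_1,\dots,\omega_D)$ independently and uniformly from $(-\omega_0,\omega_0)$. As in [1, equation (14)], let $\hat\beta$ be any minimiser of

$$\mathcal L_\Omega(\beta)=\sum_{r=1}^D E\,|X(\omega_r)^\top\beta-Y(\omega_r)|^2 .$$

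Here $E$ averages over the signals only, and $E_\Omega$ will average over the frequencies. Both losses are non-negative quadratic polynomials, so minimisers exist.

### 3.1 Data Aggregation

In the aggregated setting, the coordinate $w_i$ is observed only through its averages $\bar w_i[k]$ over the cells of length $T_i$ centred at $kT_i$, for $k\in\mathbb Z$. With $U_h(\omega)=\frac{\sin(\omega h/2)}{\omega h/2}$, its transform is reconstructed as

$$\widehat W_i(\omega)=\frac{T_i}{U_{T_i}(\omega)}\sum_{|kT_i|\le T_0}\bar w_i[k]\,e^{-\iota\omega kT_i}. \tag{1}$$

This is the reconstruction in [1, Algorithm 1], with the sum weighted by the cell length. It is not needed until Section 4.3.

## 4 Frequency Domain Parameter Estimation

In suitable coordinates, $\mathcal L$ is a squared Euclidean norm and $\mathcal L_\Omega$ is another quadratic form. It is enough to show that the matrix of this form is close to a multiple of the identity.

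### 4.1 Frequency Domain Representation of the Loss

If $\Sigma=0$ there is nothing to prove. Otherwise write $\Sigma=BB^\top$, where $B$ has full column rank $m\le d+1$, and put $z(t)=(B^\top B)^{-1}B^\top w(t)$. Then $E[z(t)z(t)^\top]=I$. Also $w(t)=Bz(t)$ almost surely, because $w(t)$ lies almost surely in the range of $\Sigma$. Define

$$M(\omega)=\frac{\operatorname{Re}E[Z(\omega)Z(\omega)^*]}{4\pi T_0}
=\frac1{4\pi T_0}\int_{-T_0}^{T_0}\!\int_{-T_0}^{T_0}E[z(s)z(t)^\top]\cos\big(\omega(s-t)\big)\,ds\,dt. \tag{2}$$

The residual $x(t)^\top\beta-y(t)$ equals $u_\beta^\top z(t)$, where $u_\beta=B^\top(\beta,-1)$. Therefore

$$\mathcal L(\beta)=\|u_\beta\|^2,\qquad \mathcal L_\Omega(\beta)=4\pi T_0\sum_{r=1}^D u_\beta^\top M(\omega_r)\,u_\beta . \tag{3}$$

For every $T_0>0$, the function $M$ is integrable and satisfies

$$\int_{\mathbb R}M(\omega)\,d\omega=I,\qquad |M(\omega)|_\infty\le \frac{T_0}{\pi}. \tag{4}$$

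For the identity, apply Plancherel to each sample path and take expectations. Fubini's theorem applies because $E\int_{\mathbb R}\|Z\|^2=2\pi E\int_{-T_0}^{T_0}\|z\|^2<\infty$. For the bound, Cauchy–Schwarz shows that every entry of the integrand in (2) lies in $[-1,1]$.

### 4.2 Generalisation Guarantee

The first assertion below contains [1, Theorem 1], with $\kappa$ denoting the constant implicit in its $O(\cdot)$.

**Theorem 1.** *Assume (A1) and (A2), and let $\xi_1,\xi_2\in(0,1]$. There exist $T_0,\omega_0,D$ such that*

$$\mathcal L(\hat\beta)\le(1+\xi_1)\mathcal L(\beta^*)<(1+\xi_1)\mathcal L(\beta^*)+(1+\xi_1)\xi_2 \tag{5}$$

*with probability at least $1-e^{-\kappa D^2\xi_2^2}$, where $\kappa>0$ does not depend on $\xi_2$. More precisely:*

*(a) For every $T_0>0$ and every sufficiently large $\omega_0$, there is $c>0$ such that, for all $D$, (5) fails with probability at most $2(d+1)^2e^{-cD}$. The first assertion holds with these $T_0$ and $\omega_0$.*

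*(b) For every $\omega_0>0$ and every sufficiently small $T_0$, (5) holds for all $D\ge1$ and all $\Omega$. The first assertion then holds with any $D$ and any $\kappa$.*

**Proof.** Put $\delta=\xi_1/(2+\xi_1)$. It suffices that some positive multiple $S$ of $\sum_rM(\omega_r)$ satisfy

$$|S-I|_\infty\le\delta/m. \tag{6}$$

Indeed, (6) gives $|u^\top Su-\|u\|^2|\le\frac{\delta}{m}(\sum_k|u_k|)^2\le\delta\|u\|^2$ for all $u\in\mathbb R^m$. By (3), $\hat\beta$ minimises $u_\beta^\top Su_\beta$, so

$$(1-\delta)\mathcal L(\hat\beta)\le u_{\hat\beta}^\top Su_{\hat\beta}\le u_{\beta^*}^\top Su_{\beta^*}\le(1+\delta)\mathcal L(\beta^*).$$

This proves (5), since $(1+\delta)/(1-\delta)=1+\xi_1$.

(a) Take $S=\frac{2\omega_0}{D}\sum_rM(\omega_r)$. Its mean is $E_\Omega S=\int_{-\omega_0}^{\omega_0}M(\omega)\,d\omega$. By (4), $|E_\Omega S-I|_\infty\le\delta/(2m)$ for all large $\omega_0$. Again by (4), each entry of $S$ is an average of $D$ i.i.d. variables bounded in absolute value by $b=2\omega_0T_0/\pi$. Apply Hoeffding's inequality with $s=\delta/(2m)$ to the $m^2$ entries. Then (6) fails with probability at most $2(d+1)^2e^{-cD}$, where $c=\delta^2/(8m^2b^2)$.

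To obtain the stated form, put $A=\frac2c\log\big(2(d+1)^2\big)$ and $D=\lceil A/\xi_2^2\rceil$. Then $D\ge A$ and $D\xi_2^2\le A+1$, so

$$2(d+1)^2e^{-cD}\le e^{-cD/2}\le e^{-\kappa D^2\xi_2^2},\qquad \kappa=\frac{c}{2(A+1)} .$$

(b) By (2), $\frac{\pi}{T_0}M(\omega)$ is the average of $E[z(s)z(t)^\top]\cos(\omega(s-t))$ over $|s|,|t|\le T_0$. By (A2), it tends to $I$ as $T_0\to0$, uniformly in $|\omega|\le\omega_0$. Hence for small $T_0$, the matrix $S=\frac{\pi}{T_0D}\sum_rM(\omega_r)$ satisfies (6) for every $\Omega$. ∎

Part (a) covers the long signals that motivate [1], and it uses only (A1). Part (b) shows that the theorem does not depend on how its $O(\cdot)$ is read. For a fixed long window, an exponent of order $D^2$ cannot hold for all large $D$ (Section 6), so the linear rate in (a) has the right order.

### 4.3 Aliasing and Approximation Effects

Now suppose that only aggregates are available, from $N$ independent copies of $w$ that are independent of $\Omega$. Form $\widehat W^j=(\widehat X^j,\widehat Y^j)$ from the $j$th copy by (1), and let $\tilde\beta$ be any minimiser of

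$$\sum_{j=1}^N\sum_{r=1}^D|\widehat X^j(\omega_r)^\top\beta-\widehat Y^j(\omega_r)|^2. \tag{7}$$

Up to a sinc factor, (1) is the Fourier transform of a step function that approximates $w_i$. Plancherel's identity therefore controls aliasing as well. Put $\omega_s=2\pi/\max_iT_i$.

**Theorem 2.** *Assume (A1) and (A2). Suppose that $E[x(t)x(t)^\top]$ is invertible and that $\sup_tEe^{\|w(t)\|^2/K^2}\le2$ for some $K>0$. Let $\xi,T_0>0$. For every sufficiently large $\omega_0$ there is $c>0$ such that, for all $D$, all $N$ and all periods with $\omega_s>2\omega_0$,*

$$\mathcal L(\tilde\beta)<\mathcal L(\beta^*)+\xi$$

*with probability at least $1-2(d+1)^2(e^{-cD}+e^{-cN})$.*

The proof is in Section I of the supplement. Unlike [1, Theorem 2], this result assumes no spectral decay and has no aliasing term. On the other hand, it excludes collinear features, and its exponents are linear in $D$ and $N$ where those printed in [1] are quadratic. Section 6 shows that a rate quadratic in $N$ is impossible.

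## 5 Discussion and Extensions

**5.1. Long Windows:** Suppose that every linear combination of the coordinates of $w$ is weakly stationary with continuous, integrable autocovariance. This includes the Schwartz setting of [1]. Then a single choice of $\omega_0,c,D,\kappa$ in Theorem 1(a) serves for all $T_0\ge1$, so a longer signal requires no additional frequencies. The proof is in Section II of the supplement.

**5.2. Multi-dimensional Signals:** For signals indexed by $\mathbb R^p$, replace the window and the frequency band by cubes. The proof of Theorem 1 is unchanged, except that the constants $4\pi T_0$, $T_0/\pi$ and $2\omega_0$ are raised to the power $p$.

**5.3. Regularly Spaced Frequencies:** Suppose that one frequency is taken from each of $D$ equal subintervals of $(-\omega_0,\omega_0)$. The matrix $S$ in part (a) is then a Riemann sum of the continuous function $M$. Hence (5) holds deterministically for all large $D$.

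## 6 Examples

**The exponent in $D$.** Let $f$ and $g$ be independent centred stationary Gaussian processes with autocovariances $\frac12e^{-\tau^2}$ and $\frac12e^{-16\tau^2}$. Put $x=f+g$ and $y=f-g$. The residual is $(\beta-1)f+(\beta+1)g$, so $\mathcal L(\beta)=1+\beta^2$ and

$$\hat\beta=\frac{P-Q}{P+Q},\qquad P=\sum_rE|F(\omega_r)|^2,\qquad Q=\sum_rE|G(\omega_r)|^2 .$$

As $T_0\to\infty$, the ratio $E|F(0)|^2/E|G(0)|^2$ tends to $\int e^{-\tau^2}d\tau\big/\int e^{-16\tau^2}d\tau=4$. Fix a large $T_0$ and any $\omega_0$. By continuity, $E|F(\omega)|^2>3E|G(\omega)|^2$ on an interval around zero. All $D$ frequencies fall in this interval with probability $q^D$ for some $q>0$, and then $\hat\beta>1/2$ and $\mathcal L(\hat\beta)>5/4$.

Thus, if $(1+\xi_1)(1+\xi_2)\le5/4$, even the weaker bound in (5) fails with probability at least $q^D$. For a fixed long window, the quadratic exponent can hold for suitably chosen $D$, as the theorem states, but it is not a rate as $D\to\infty$.

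**The exponent in $N$.** Let $x$ be a centred stationary Gaussian process with autocovariance $e^{-\tau^2}$. Let $y=\sigma x$, where $\sigma$ is an independent fair sign, and aggregate both with the same period. Again $\mathcal L(\beta)=1+\beta^2$. With probability $2^{-N}$, all $N$ copies have $\sigma=1$. Then $\beta=1$ minimises (7) and has twice the optimal error, whatever $T_0$, $\omega_0$, $D$ and the period may be.

## 7 Conclusion

The generalisation bound of Bhowmik, Ghosh and Koyejo follows from the fact that one bounded matrix function integrates to the identity. Since this holds exactly on every finite window, no spectral density has to be defined or approximated. The same identity handles aliasing once the aggregates are viewed as step functions. We have not tried to optimise the dependence of the constants on the number of features.

## Supplement

### I Proof of Theorem 2

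**Reduction.** Define

$$H^j(\omega)=\frac{\omega_0}{2\pi T_0}\operatorname{Re}\big[\widehat W^j(\omega)\widehat W^j(\omega)^*\big],\qquad H=\frac1{ND}\sum_{j,r}H^j(\omega_r).$$

The objective (7) is a positive multiple of $(\beta,-1)^\top H(\beta,-1)$. For $H$ near $\Sigma$, the feature block $H_{xx}$ is positive definite and the unique minimiser is $H_{xx}^{-1}H_{xy}$. This is continuous in $H$ and equals $\beta^*$ at $H=\Sigma$. Hence there is $\eta>0$, depending only on $\Sigma$ and $\xi$, such that $|H-\Sigma|_\infty\le3\eta$ implies the conclusion.

**The mean.** Write $\|V\|_2^2=E\int_{\mathbb R}|V|^2$. Let $v$ be a coordinate of $w$ with period $h$, finite transform $V$ and reconstruction $\widehat V$. The condition $\omega_s>2\omega_0$ gives $h<\pi/\omega_0$, so $U_h\ge2/\pi$ on $(-\omega_0,\omega_0)$.

Let $v_h$ be the step function equal to $\bar v[k]$ on the $k$th cell when $|kh|\le T_0$, and zero elsewhere. On $(-\omega_0,\omega_0)$, its full Fourier transform $V_h$ equals $U_h^2\widehat V$. Consequently

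$$\big\|\mathbf 1_{|\omega|<\omega_0}\widehat V-V\big\|_2\le\frac{\pi^2}{4}\|V_h-V\|_2+\frac{\pi^2}{4}\|(1-U_h^2)V\|_2+\big\|\mathbf 1_{|\omega|\ge\omega_0}V\big\|_2. \tag{8}$$

The function $t\mapsto E|v_h(t)-v(t)\mathbf 1_{|t|\le T_0}|^2$ is bounded by $4E[v(0)^2]$ and vanishes for $|t|>T_0+h$. By (A2), it tends to zero as $h\to0$ for every $t\ne\pm T_0$. Plancherel's identity and dominated convergence now show that the first term in (8) tends to zero as $h\to0$. Since $\|V\|_2<\infty$, the second term also tends to zero as $h\to0$, and the third as $\omega_0\to\infty$.

Because $h<\pi/\omega_0$, the right side of (8) tends to zero as $\omega_0\to\infty$, uniformly over admissible periods. By Cauchy–Schwarz and Plancherel, with the same uniformity,

$$E_\Omega EH=\frac{\operatorname{Re}E\int_{-\omega_0}^{\omega_0}\widehat W\widehat W^*\,d\omega}{4\pi T_0}\longrightarrow\frac{\operatorname{Re}E\int_{\mathbb R}WW^*\,d\omega}{4\pi T_0}=\Sigma .$$

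Fix any $\omega_0$ large enough that $|E_\Omega EH-\Sigma|_\infty\le\eta$ for all admissible periods.

**Concentration.** All the cells used lie in the interval $J=[-T_0-\pi/\omega_0,\,T_0+\pi/\omega_0]$. Let $R_j$ be the average of $\|w^j(t)\|$ over $J$. Jensen's inequality gives $Ee^{R_j^2/K^2}\le2$, and (1) gives $|\widehat W_i^j(\omega)|\le\frac\pi2|J|R_j$ for $|\omega|<\omega_0$. Thus

$$|H^j(\omega)|_\infty\le \frac{bR_j^2}{K^2},\qquad b=\frac{\pi\omega_0|J|^2K^2}{8T_0},$$

and in particular $|EH^j(\omega)|_\infty\le b$. The constant $b$ does not depend on $D$, $N$ or the periods.

Apply Hoeffding's inequality to the entries of $EH=\frac1D\sum_rEH^1(\omega_r)$. Then, conditionally on $\Omega$, apply Bernstein's inequality to the entries of $H$, which is the average of the $N$ i.i.d. matrices $\frac1D\sum_rH^j(\omega_r)$. For some $c=c(\eta,b)>0$, this gives

$$\Pr\big(|EH-E_\Omega EH|_\infty>\eta\big)\le2(d+1)^2e^{-cD},\qquad \Pr\big(|H-EH|_\infty>\eta\big)\le2(d+1)^2e^{-cN}.$$

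Outside these two events, $|H-\Sigma|_\infty\le3\eta$. ∎

### II Uniformity in the Window

We prove the claim of Section 5.1. The window enters the proof of Theorem 1(a) only through the bound on $|M(\omega)|_\infty$ and the tail $\int_{|\omega|\ge\omega_0}M$. Since $M$ is positive semidefinite, $|M_{kl}|\le(M_{kk}+M_{ll})/2$. It therefore suffices to control the diagonal entries uniformly in $T_0\ge1$.

Let $\rho_k$ be the autocovariance of $z_k$, and put $\phi_k(\tau)=\big(1-|\tau|/(2T_0)\big)_+\,\rho_k(\tau)$. By (2),

$$M_{kk}(\omega)=\frac1{2\pi}\int_{\mathbb R}\phi_k(\tau)\cos(\omega\tau)\,d\tau\le\frac1{2\pi}\int_{\mathbb R}|\rho_k(\tau)|\,d\tau ,$$

and this bound does not depend on $T_0$.

By (4) and Fourier inversion, $M_{kk}$ is a probability density with characteristic function $\phi_k$. We use the truncation argument from the standard proof of Lévy's continuity theorem. The quantity $1-\sin(a)/a$ is non-negative, and is at least $1/2$ when $|a|\ge2$. Hence

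$$\begin{aligned}
\int_{|\omega|\ge\omega_0}M_{kk}(\omega)\,d\omega
&\le2\int_{\mathbb R}\Big(1-\frac{\sin(2\omega/\omega_0)}{2\omega/\omega_0}\Big)M_{kk}(\omega)\,d\omega\\
&=\omega_0\int_0^{2/\omega_0}\big(1-\phi_k(\tau)\big)\,d\tau\\
&\le2\max_{0\le\tau\le2/\omega_0}\big(1-\rho_k(\tau)\big)+\frac1{T_0\omega_0}.
\end{aligned}$$

As $\rho_k$ is continuous and $\rho_k(0)=1$, this tends to zero as $\omega_0\to\infty$, uniformly in $T_0\ge1$. ∎
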